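# Sharp Worst-Case Convergence Conditions for the Relaxation Two-Sweep Modulus-Based Matrix Splitting Iteration Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation two-sweep modulus-based matrix splitting (RTMS) iteration method is analysed for arbitrary splittings $A=M-N$ and solvable linear complementarity problems. For positive semidefinite, possibly nonsymmetric, system matrices, we find a necessary and sufficient condition for convergence on all problems of a class described by three norm bounds. In particular, the method with parameter matrix $\Omega=\omega I$ converges for all positive semidefinite problems and all splittings with $\|N\|_2\le\nu$ if and only if its relaxation parameters satisfy $\omega_1=2$ and $\omega_2(1-\omega_2)\omega\ge2\nu$. The convergence is then R-linear. If $\|A\|_2,\|N\|_2\le1$ and $x^{\mathsf T}Ax\ge\mu x^{\mathsf T}x$ with small $\mu>0$, the choice $(\omega_1,\omega_2,\omega)=(2,1/2,8)$ has convergence factor at most $1-\mu/24$. For any fixed pair with $\omega_1\ne2$, the worst-case factor is at least $1-O(\mu^2)$, whatever $\omega$ is used. For $H_+$-matrices and $0<\omega_2<1$, every splitting is admissible once $\Omega$ exceeds an explicit bound.

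**AMS subject classifications:** 65F10, 65H10, 90C33

**Key words:** Linear complementarity problem, matrix splitting, relaxation, positive semidefinite matrix, convergence factor.

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z\in\mathbb R^n$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^{\mathsf T}(Az+q)=0. \tag{1.1}$$

Positive semidefinite matrices $A$, usually nonsymmetric and often singular, appear in linear and convex quadratic programming, cf. [5]. The modulus method [6, 19] replaces (1.1) by an equation involving $|x|$. Bai [1] combined it with a splitting $A=M-N$ and a positive diagonal matrix $\Omega$, and Zhang and Ren [23] extended the convergence theory of this MS method to $H$-splittings. Wu and Li [21] introduced a two-sweep (TMS) version, and relaxed versions were studied in [20, 24].

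Peng, Wang and Li [14] proposed the RTMS method, which depends on two parameters $\omega_1,\omega_2\ge0$ and includes the MS and TMS methods. With $m_i=\max\{2\omega_i-1,1\}$, they proved convergence in two cases. In the first, $A$ and $M$ are positive definite and, in some matrix norm,

$$m_2\big\|\,|(\Omega+M)^{-1}(\Omega-M)|\,\big\|+(m_1+m_2)\big\|\,|(\Omega+M)^{-1}N|\,\big\|<1. \tag{1.2}$$

In the second, $A$ is an $H_+$-matrix and

$$\Omega\ge\operatorname{diag}(A),\qquad \langle M\rangle-m_1|N|-(m_2-1)\Omega\ \text{ is an $M$-matrix}. \tag{1.3}$$

These are Theorems 4.1 and 4.4 of [14]. Further two-sweep methods for positive definite or $H_+$-matrices are treated in [2, 10, 15], and a recent survey is [8]. Both (1.2) and (1.3) force $\rho(M^{-1}N)<1$. They do not distinguish between values $\omega_i\in[0,1]$, and they become more restrictive when $\omega_1>1$. Thus they reveal no benefit of the relaxation. The condition of [10] also deteriorates when its relaxation parameter exceeds one.

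Here we show that the relaxation removes the need for a convergent splitting, and we determine the price exactly.

- Theorem 4.1 is a criterion for R-linear convergence on solvable problems. It contains all convergence theorems of [14] and allows non-unique solutions.
- Theorem 4.2, the main result, replaces (1.2) by a condition that is necessary and sufficient for convergence on a class of positive semidefinite problems described by three norm bounds. When the bounds enforce positive definiteness, it also gives the exact worst-case convergence factor.
- Theorem 4.3 and Corollary 4.1 make the condition explicit. For example, $\omega_1=2$, $\omega_2=1/2$ and $\Omega\ge8\|N\|_2I$ give R-linear convergence for every splitting of every solvable positive semidefinite problem. The constant $8$ is optimal, and no bound of this form exists if $\omega_1\ne2$.
- Theorem 4.4 shows that, for positive definite problems and scalar $\Omega$, there is a quadratic gap in worst-case iteration counts between $(\omega_1,\omega_2)=(2,1/2)$ and every fixed pair with $\omega_1\neq2$.
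- Theorem 4.5 removes the $M$-matrix hypothesis in (1.3) when $0<\omega_2<1$ and $\Omega$ exceeds an explicit bound.

Several ideas come from other areas. The extrapolation $2x^{(k)}-x^{(k-1)}$ is known to stabilise explicit steps for monotone inclusions, cf. Malitsky and Tam [12] and [13, 16], and Shehu [18] showed that the step-size bound of [12] is sharp. Averaging past iterates restores the convergence of the Peaceman-Rachford method, cf. Combettes and Glaudin [4]. We use none of these results, but they exhibit the two mechanisms that act together in the RTMS method. Our estimates follow the small-gain technique of Zames [22], applied to optimisation algorithms in [9]. The use of an error bound to obtain linear convergence follows Luo and Tseng [11], and plane rotations serve as extremal examples as in [7]. To our knowledge, the results listed above are new.

Section 2 collects notation and auxiliary results. Section 3 recalls the method and attaches a transfer function to it. The convergence theorems are proved in Section 4 and illustrated in Section 5, and Section 6 closes the paper.

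## 2. Preliminaries

The symbols $\ge$, $>$ and $|\cdot|$ are understood entrywise, $\preceq$ is the semidefinite order, $\rho(\cdot)$ is the spectral radius, and $\mathbf 1=(1,\dots,1)^{\mathsf T}$. A real matrix $A$ is *positive semidefinite* (*definite*) if $x^{\mathsf T}Ax\ge0$ ($>0$) for all real $x\neq0$. Symmetry is not assumed.

The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. An $M$-matrix has non-positive off-diagonal entries and a non-negative inverse. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is an $M$-matrix. For positive definite and for $H_+$-matrices, (1.1) has exactly one solution for each $q$, cf. [3, 5]. A *splitting* is any representation $A=M-N$, and $M$ may be singular.

For a positive diagonal matrix $W$, we call $\|x\|_W=(x^*Wx)^{1/2}$ a *weighted norm* on $\mathbb C^n$ and use the same symbol for the induced matrix norm. For real vectors, every weighted norm satisfies $\|\,|x|-|y|\,\|\le\|x-y\|$. A sequence $\{p_k\}_{k\ge0}$ is identified with the formal power series $p(s)=\sum_kp_ks^k$.

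**Lemma 2.1.** *Let $G_1,G_2$ be matrix functions analytic near the closed unit disc, such that $\|G_1(s)\|^2+\|G_2(s)\|^2\le1$ for $|s|=1$ in a weighted norm. Then for every sequence $p$ and every $m\ge0$,*

$$\sum_{k=0}^m\big(\|(G_1p)_k\|^2+\|(G_2p)_k\|^2\big)\le\sum_{k=0}^m\|p_k\|^2 .$$

*Proof.* The left-hand side depends only on $p_0,\dots,p_m$. Set the remaining $p_k$ to zero and apply Parseval's identity. □

**Lemma 2.2** (cf. Robinson [17]). *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and piecewise affine, with nonempty zero set $X$. There are $c,\varepsilon>0$ such that $\operatorname{dist}(x,X)\le c\|F(x)\|$ whenever $\|F(x)\|\le\varepsilon$. Hence the same bound, with a larger $c$, holds on any given bounded set.*

**Lemma 2.3** (Schur test). *Let $u,v>0$ and $W=\operatorname{diag}(u_i/v_i)$. For any matrix $G$ and vectors $x,y$,*

$$|y^*WGx|^2\le\Big(\sum_i\frac{u_i(|G|v)_i}{v_i^2}|y_i|^2\Big)\Big(\sum_j\frac{(|G|^{\mathsf T}u)_j}{v_j}|x_j|^2\Big).$$

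*Moreover, if $Z\ge0$ and $\rho(Z)<1$, there is a weighted norm in which $\|G\|<1$ for all $G$ with $|G|\le Z$.*

*Proof.* Apply the Cauchy-Schwarz inequality to $\sum_{i,j}u_i|g_{ij}|v_j\,(|y_i|/v_i)(|x_j|/v_j)$. For the second claim take $v=(I-Z)^{-1}\mathbf 1$ and $u=(I-Z^{\mathsf T})^{-1}\mathbf 1$, so that $Zv<v$ and $Z^{\mathsf T}u<u$. □

## 3. The RTMS Iteration Method and its Transfer Function

Fix a positive diagonal matrix $\Omega$ and a number $\gamma>0$, and let $X$ be the zero set of

$$F(x):=(\Omega+A)x-(\Omega-A)|x|+\gamma q. \tag{3.1}$$

By [1, Theorem 2.1], the map $x\mapsto(|x|+x)/\gamma$ is a bijection from $X$ onto the solution set of (1.1).

**Method 3.1** (cf. [14], RTMS Iteration Method). *Choose a splitting $A=M-N$, numbers $\omega_1,\omega_2\ge0$ and vectors $x^{(0)},x^{(1)}\in\mathbb R^n$. For $k=1,2,\dots$ solve*

$$(\Omega+M)x^{(k+1)}=N\big[\omega_1x^{(k)}+(1-\omega_1)x^{(k-1)}\big]+(\Omega-A)\big[(1-\omega_2)|x^{(k)}|+\omega_2|x^{(k-1)}|\big]-\gamma q \tag{3.2}$$

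*and put $z^{(k+1)}=(|x^{(k+1)}|+x^{(k+1)})/\gamma$.*

The pairs $(\omega_1,\omega_2)=(1,0)$, $(1,1)$ and $(0,0)$ give the MS, TMS and NTMS methods, cf. [14]. Write $A=D-L-U=D-B$, where $D$, $-L$, $-U$ are the diagonal, strictly lower and strictly upper triangular parts of $A$. The splitting

$$M=\frac1\alpha(D-\beta L),\qquad N=\frac1\alpha\big((1-\alpha)D+(\alpha-\beta)L+\alpha U\big),\qquad\alpha\ne0, \tag{3.3}$$

gives the RTMAOR method. It is called RTMSOR if $\alpha=\beta$ and RTMGS if $\alpha=\beta=1$.

We say that the method *converges* if $\Omega+M$ is nonsingular and, for all initial vectors, $z^{(k)}$ tends to a solution $z_*$ of (1.1). It converges *R-linearly* if in addition $\|z^{(k)}-z_*\|\le c\varrho^k$ for some $c$ and some $\varrho<1$, which may depend on the initial vectors. If $X=\{x_*\}$, the *convergence factor* is the infimum of all $\varrho>0$ for which there is a constant $c$ with

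$$\|x^{(k)}-x_*\|\le c\varrho^k\big(\|x^{(0)}-x_*\|+\|x^{(1)}-x_*\|\big) \tag{3.4}$$

for all $k$ and all initial vectors.

Throughout the paper,

$$a(s):=\omega_1s+(1-\omega_1)s^2,\qquad b(s):=(1-\omega_2)s+\omega_2s^2,\qquad\kappa:=\omega_2(1-\omega_2).$$

We have

$$1-a(s)=(1-s)\big(1+(1-\omega_1)s\big),\qquad1-b(s)=(1-s)(1+\omega_2s). \tag{3.5}$$

If $|s|=1$ and $t:=|1-s|^2\in[0,4]$, then

$$|1-a(s)|^2=t\big[(2-\omega_1)^2+(\omega_1-1)t\big],\qquad|b(s)|^2=1-\kappa t. \tag{3.6}$$

We also set

$$P(s):=\Omega+M-a(s)N=\Omega+A+(1-a(s))N,\qquad T(s):=b(s)P(s)^{-1}(\Omega-A),$$

$$Q(s):=P(s)-b(s)(\Omega-A)=(1-b(s))\Omega+(1+b(s))A+(1-a(s))N.$$

The transfer function $T$ will give upper bounds, and the polynomial $Q$ lower bounds.

**Lemma 3.1.** *Let $A$ be positive definite, $\Omega+M$ nonsingular, $\det Q(s_0)=0$ and $q=-(2/\gamma)A\mathbf 1$. Then the convergence factor is at least $1/|s_0|$. If $|s_0|=1$, there are initial vectors for which $\{z^{(k)}\}$ has no limit.*

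*Proof.* Here $X=\{\mathbf 1\}$. Since $Q(0)=\Omega+M$ and $Q(1)=2A$, we have $s_0\ne0,1$. Let $Q(s_0)y=0$ with $y\neq0$. The vectors $\mathbf 1+\varepsilon\operatorname{Re}(s_0^{-k}y)$ satisfy (3.2) as long as they are positive, and the same is true with $\operatorname{Im}$ in place of $\operatorname{Re}$.

Suppose that (3.4) holds. For each $k$, apply it to both sequences, with $\varepsilon>0$ so small that they stay positive up to step $k$. This gives $|s_0|^{-k}\le c'\varrho^k$ with $c'$ independent of $k$, so $\varrho\ge1/|s_0|$.

If $|s_0|=1$, a single small $\varepsilon$ works for all $k$, and $z^{(k)}=2x^{(k)}/\gamma$. As $s_0^{-k}y$ has no limit, at least one of the two sequences has none. □

**Remark 3.1.** In examples we identify a complex number $\zeta$ with the real matrix $\begin{pmatrix}\operatorname{Re}\zeta&-\operatorname{Im}\zeta\\ \operatorname{Im}\zeta&\operatorname{Re}\zeta\end{pmatrix}$. This matrix has spectral norm $|\zeta|$ and symmetric part $(\operatorname{Re}\zeta)I$, and $(1,-\mathrm i)^{\mathsf T}$ is an eigenvector for $\zeta$. Therefore, if $\Omega=\omega I$ and $A,N$ are of this form, $Q(s)$ is singular whenever the number $(1-b(s))\omega+(1+b(s))A+(1-a(s))N$ vanishes.

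## 4. Convergence Analysis

We begin with two results for an arbitrary matrix $A$. In both, $\|\cdot\|$ is a fixed weighted norm.

**Lemma 4.1.** *Let $R\ge1$. Suppose that $P(s)$ is nonsingular for $|s|\le R$ and that $\|T(s)\|\le1$ for $|s|=R$. Then there is a constant $c_0$ such that, for all $x_*\in X$, all initial vectors and all $k\ge0$,*

$$\|x^{(k)}-x_*\|\le c_0R^{-k}\big(\|x^{(0)}-x_*\|+\|x^{(1)}-x_*\|\big).$$

*Proof.* Put $e_k=x^{(k)}-x_*$ and $p_k=|x^{(k)}|-|x_*|$, so that $\|p_k\|\le\|e_k\|$. The constant sequence $x_*$ satisfies (3.2). Subtracting, we obtain

$$P(s)e(s)-b(s)(\Omega-A)p(s)=g_0+g_1s,$$

where $g_0=(\Omega+M)e_0$ and $g_1=(\Omega+M)e_1-\omega_1Ne_0-(1-\omega_2)(\Omega-A)p_0$. Thus

$$e=y+h,\qquad y:=Tp,\qquad h:=P^{-1}(g_0+g_1s).$$

Since $P^{-1}$ is analytic near the disc $|s|\le R$,

$$S:=\sum_{k\ge0}R^k\|h_k\|\le c_0(\|e_0\|+\|e_1\|)$$

with $c_0$ independent of $x_*$ and of the initial vectors. Replacing $s$ by $Rs$ multiplies the $k$-th term of each sequence by $R^k$, so we may assume that $R=1$.

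The function $T(s)/s$ is analytic because $b(0)=0$. Hence $y_0=0$, and Lemma 2.1 gives

$$\sum_{k=0}^{m+1}\|y_k\|^2\le\sum_{k=0}^m\|p_k\|^2\le\sum_{k=0}^m\|y_k\|^2+\sum_{k=0}^m\big(2\|y_k\|\,\|h_k\|+\|h_k\|^2\big). \tag{4.1}$$

Let $S_m=\sum_{k\le m}\|h_k\|$ and $S_{-1}=0$. If $\|y_k\|\le S_{k-1}$ for $k\le m$, the last sum in (4.1) is at most $\sum_{k\le m}(S_k^2-S_{k-1}^2)=S_m^2$, and so $\|y_{m+1}\|\le S_m$. By induction, for all $k$ and $m$,

$$\|y_k\|\le S_{k-1}\le S,\qquad\sum_{k=0}^m\|p_k\|^2\le\sum_{k=0}^m\|y_k\|^2+S^2. \tag{4.2}$$

In particular, $\|e_k\|\le S_k\le S$. □

The next theorem allows $\|T(1)\|=1$, which is unavoidable when $A$ is singular.

**Theorem 4.1.** *Let LCP$(q,A)$ be solvable. If $P(s)$ is nonsingular for $|s|\le1$ and*

$$\|T(s)\|<1\quad\text{for all } |s|=1,\ s\ne1,$$

*then Method 3.1 converges R-linearly.*

*Proof.* The matrix $\Omega+M=P(0)$ is nonsingular. By continuity, Lemma 4.1 applies with $R=1$, so the iterates are bounded. We keep the notation of its proof and put

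$$d_k:=\min_{x_*\in X}\big(\|x^{(k)}-x_*\|+\|x^{(k+1)}-x_*\|\big).$$

*Step 1: two consecutive increments are small.* Let $0<\theta<1$. On the compact arc where $|s|=1$ and $|1-s|^2\ge\theta$, the maximum of $\|T(s)\|$ is less than $1$. Hence there is $\varepsilon\in(0,1)$, depending only on $\theta$ and $T$, such that

$$\big(1-\varepsilon\theta+\varepsilon|1-s|^2\big)\|T(s)\|^2\le1\quad\text{for all }|s|=1.$$

Apply Lemma 2.1 with $G_1=\sqrt{1-\varepsilon\theta}\,T$ and $G_2=\sqrt\varepsilon\,(1-s)T$. Together with (4.2), it yields

$$\varepsilon\sum_{k=1}^m\|y_k-y_{k-1}\|^2\le\varepsilon\theta\sum_{k=0}^m\|y_k\|^2+S^2\le(\varepsilon\theta m+1)S^2.$$

Also $\sum_{k\ge1}\|h_k-h_{k-1}\|^2\le4S^2$. Choosing the point $x_*$ that attains $d_0$, we get

$$\frac1m\sum_{k=1}^m\|x^{(k)}-x^{(k-1)}\|^2\le2\Big(\theta+\frac{\varepsilon^{-1}+4}{m}\Big)c_0^2d_0^2 .$$

Take $\theta$ small, then $m$ large and even, and group the terms in pairs. The iteration can be restarted at any index, so we conclude the following. For every $\vartheta>0$ there is $m$ such that for every $k\ge0$ some $j$ with $k<j<k+m$ satisfies

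$$\|x^{(j)}-x^{(j-1)}\|+\|x^{(j+1)}-x^{(j)}\|\le\vartheta d_k. \tag{4.3}$$

*Step 2: the distance to $X$ is halved.* By (3.1) and (3.2),

$$F(x^{(j)})=(\Omega+M)(x^{(j)}-x^{(j+1)})+(1-\omega_1)N(x^{(j-1)}-x^{(j)})+\omega_2(\Omega-A)\big(|x^{(j-1)}|-|x^{(j)}|\big).$$

Therefore (4.3) and Lemma 2.2 imply $\operatorname{dist}(x^{(j)},X)\le c_1\vartheta d_k$, where $c_1$ does not depend on $k$, $j$ or $\vartheta$. It follows that $d_j\le(2c_1+1)\vartheta d_k$. With $\vartheta=1/(4c_1+2)$ we have $d_j\le d_k/2$.

*Step 3: conclusion.* By Step 2, for each $i$ there is an index $k_i\le im$ with $d_{k_i}\le2^{-i}d_0$. By Lemma 4.1, all iterates with $k\ge im$ lie within distance $c_02^{-i}d_0$ of one point of $X$. Hence $x^{(k)}$ converges to a point $x_\infty$ of the closed set $X$, and

$$\|x^{(k)}-x_\infty\|\le2c_0d_0\,2^{-\lfloor k/m\rfloor}.$$

The map $x\mapsto(|x|+x)/\gamma$ is Lipschitz continuous, which completes the proof. □

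**Remark 4.1.** Theorem 4.1 contains Theorems 4.1–4.5 of [14]. Put $K_M=(\Omega+M)^{-1}N$ and $C_M=(\Omega+M)^{-1}(\Omega-A)$. The proofs in [14] verify inequalities that imply

$$\rho(m_1|K_M|+m_2|C_M|)<1\qquad\text{or}\qquad m_1\|K_M\|_2+m_2\|C_M\|_2<1 .$$

For $|s|\le1$ we have $|a|\le m_1$, $|b|\le m_2$ and $T=b(I-aK_M)^{-1}C_M$. In the second case, $P$ is nonsingular and $\|T\|_2<1$ by the Neumann series. In the first case, $P$ is nonsingular and $|T|\le Z:=m_2(I-m_1|K_M|)^{-1}|C_M|$. Here $\rho(Z)<1$ by the theorem on regular splittings [3], and Lemma 2.3 supplies the norm.

The same argument, applied to $M^{-1}N=2[I-(\Omega+M)^{-1}(\Omega-M)]^{-1}K_M$, shows that (1.2) forces $\rho(M^{-1}N)<1$. So does (1.3), since it makes $\langle M\rangle-|N|$ an $M$-matrix.

### 4.1. Positive semidefinite matrices

Let $A$ be positive semidefinite. We measure the data by

$$\xi(\Omega):=\|(\Omega+A)^{-1}N\|_\Omega,\qquad\eta(\Omega):=\|(\Omega+A)^{-1}(\Omega-A)\|_\Omega,$$

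$$\sigma(\Omega):=\inf\big\{\sigma\ge0:\ N\Omega^{-1}N^{\mathsf T}\preceq2\sigma^2(A+A^{\mathsf T})\big\},\qquad\inf\emptyset:=\infty .$$

Unlike the quantities in (1.2), these are built on $\Omega+A$, which lets us exploit semidefiniteness. Set

$$\tilde A=\Omega^{-1/2}A\Omega^{-1/2},\quad\tilde N=\Omega^{-1/2}N\Omega^{-1/2},\quad K=(I+\tilde A)^{-1}\tilde N,\quad C=(I+\tilde A)^{-1}(I-\tilde A).$$

Then $\xi(\Omega)=\|K\|_2$, $\eta(\Omega)=\|C\|_2$ and

$$I-CC^{\mathsf T}=2(I+\tilde A)^{-1}(\tilde A+\tilde A^{\mathsf T})(I+\tilde A)^{-\mathsf T}.$$

Thus $\eta(\Omega)\le1$, with strict inequality exactly when $A$ is positive definite. Since $\|(I+\tilde A)^{-1}\|_2\le1$, we also obtain

$$\xi(\Omega)\le\|\tilde N\|_2,\qquad KK^{\mathsf T}\preceq\sigma(\Omega)^2(I-CC^{\mathsf T})\quad\text{if }\sigma(\Omega)<\infty. \tag{4.4}$$

For $0<\xi<\infty$, $0\le\eta\le1$ and $0<\sigma\le\infty$, let $\mathcal C(\xi,\eta,\sigma)$ be the class of all data $(A,M,N,\Omega,q)$, of any order, such that $A$ is positive semidefinite, LCP$(q,A)$ is solvable, and

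$$\xi(\Omega)\le\xi,\qquad\eta(\Omega)\le\eta,\qquad\sigma(\Omega)\le\sigma .$$

Put $\psi(r)=\min\{\xi,\sigma\sqrt{1-r^2}\}$, with $\psi\equiv\xi$ if $\sigma=\infty$, and define

$$f(s,r):=\psi(r)|1-a(s)|+r|b(s)|,\qquad\delta(s):=\max_{0\le r\le\eta}f(s,r).$$

By (3.6), on the unit circle $\delta$ is an elementary function of $t=|1-s|^2$.

**Theorem 4.2.** *Let $\omega_1,\omega_2\ge0$. Method 3.1 converges for all members of $\mathcal C(\xi,\eta,\sigma)$ if and only if*

$$\delta(s)<1\quad\text{for all }|s|=1,\ s\ne1. \tag{4.5}$$

*More precisely:*

(a) *If (4.5) holds, the convergence is R-linear.*

(b) *If (4.5) fails, the class contains a problem with $n=2$, $\Omega=I$, $A$ positive definite and $\Omega+M$ nonsingular, for which $\{z^{(k)}\}$ has no limit for some initial vectors.*

(c) *If (4.5) holds and $\eta<1$, then $R:=\min\{|s|:\delta(s)\ge1\}$ exceeds $1$, and the largest convergence factor in the class equals $1/R$.*

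*Proof.* (a) We have

$$\Omega^{-1/2}P\Omega^{-1/2}=(I+\tilde A)\big(I+(1-a)K\big),\qquad\Omega^{1/2}T\Omega^{-1/2}=\big(I+(1-a)K\big)^{-1}bC .$$

Let $y\in\mathbb C^n$ with $\|y\|_2=1$, and put $r=\|C^{\mathsf T}y\|_2\le\eta$. By (4.4), $\|K^{\mathsf T}y\|_2\le\psi(r)$. Hence

$$\big\|\big(I+(1-a(s))K\big)^*y\big\|_2-\big\|(b(s)C)^*y\big\|_2\ge1-f(s,r)\ge1-\delta(s).$$

Consequently, for any complex $s$,

$$\delta(s)<1\quad\Longrightarrow\quad P(s)\text{ is nonsingular and }\|T(s)\|_\Omega<1. \tag{4.6}$$

Next, $\|K\|_2\le\psi(0)$. The function $\psi(0)|1-a(s)|=f(s,0)$ vanishes at $s=1$ and is less than $1$ on the rest of the unit circle. By the maximum principle it is less than $1$ on the closed disc, so $P(s)$ is nonsingular there. Theorem 4.1 now applies.

*A construction for* (b) *and* (c). Suppose that $f_0:=f(s_0,r)\ge1$ for some $s_0$ and some $r\le\eta$ with $r<1$. Choose complex numbers $K$ and $C$ with

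$$|K|=\psi(r)/f_0,\qquad|C|=r/f_0,\qquad-(1-a(s_0))K\ge0,\qquad b(s_0)C\ge0 .$$

Then $1+(1-a(s_0))K-b(s_0)C=0$. Using Remark 3.1, define

$$\Omega=I,\qquad A=\frac{1-C}{1+C},\qquad N=(1+A)K,\qquad M=A+N.$$

The matrix $A$ is positive definite because $|C|<1$. Moreover,

$$\xi(I)=|K|\le\xi,\qquad\eta(I)=|C|\le\eta,\qquad\sigma(I)=|K|/\sqrt{1-|C|^2}\le\sigma,$$

and $Q(s_0)$ is singular. Finally, $\Omega+M=(1+A)(1+K)$ is nonsingular if $|K|<1$. In that case Lemma 3.1 applies.

(b) We claim that $f(s_0,r)\ge1$ for some $s_0\ne1$ on the unit circle and some $r\le\eta$ with $r<1$. Suppose not. Since (4.5) fails, it follows that $\eta=1$ and $f(s,1)\ge1$ for some $s\ne1$ on the circle. We rule this out in two cases.

*Case* (A): $\sigma<\infty$. Take a point of the circle with $a(s)\ne1$. As $r\to1$, the term $\sigma\sqrt{1-r^2}$ dominates $1-r$, so $f(s,r)<1$ forces $|b(s)|<1$. By (3.6), $\kappa>0$. But then $f(s,1)=|b(s)|<1$ for all $s\neq1$ on the circle, a contradiction.

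*Case* (B): $\sigma=\infty$. Letting $r\to1$ gives

$$\xi\sqrt{t[(2-\omega_1)^2+(\omega_1-1)t]}+\sqrt{1-\kappa t}\le1,\qquad0<t\le4 .$$

As $t\to0$, the terms of order $\sqrt t$ give $\omega_1=2$, and then the terms of order $t$ give $2\xi\le\kappa$. Hence $f(s,1)\le\kappa t/2+\sqrt{1-\kappa t}<1$ for all $t\in(0,4]$, again a contradiction.

The claim is proved. If $\psi(0)<1$, the construction yields $|K|<1$. If $\psi(0)\ge1$, we use instead $r=0$ and a point $s_0$ of the circle with $|1-a(s_0)|>1$. Such a point exists by the maximum principle, since $a(0)=0$ and $a(1)=1$. Then $|K|=1/|1-a(s_0)|<1$. In both cases Lemma 3.1 gives the assertion.

(c) The function $\delta$ is continuous and tends to infinity with $|s|$. It obeys the maximum principle, being the maximum of the moduli of the polynomials $\psi(r)(1-a)+\zeta rb$ over $0\le r\le\eta$ and $|\zeta|=1$. Since $\delta(1)=\eta<1$, condition (4.5) implies $\delta<1$ on the closed unit disc, so $R>1$.

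By (4.6), Lemma 4.1 applies with every radius in $[1,R)$. Hence all convergence factors in the class are at most $1/R$. Conversely, apply the construction at a point with $|s_0|=R$ and $\delta(s_0)\ge1$. Since $|K|\le\psi(0)\le\delta(0)<1$, Lemma 3.1 gives a member whose factor is at least $1/R$. □

We now derive conditions that can be checked directly.

**Theorem 4.3.** *Let $A$ be positive semidefinite, LCP$(q,A)$ solvable, $A=M-N$ any splitting, and $0<\omega_2<1$. Method 3.1 converges R-linearly under each of the conditions*

(I) $\omega_1=2$ *and* $2\xi(\Omega)\le\kappa$,

(II) $(1+|1-\omega_1|)^2\sigma(\Omega)^2<\kappa$,

(III) $\omega_1\ge1$, $\sigma(\Omega)<\infty$ *and* $(2-\omega_1)^2\sigma(\Omega)^2+2\sqrt{\omega_1-1}\,\xi(\Omega)<\kappa$.

*Proof.* Take $\eta=1$ and positive bounds $\xi\ge\xi(\Omega)$, $\sigma\ge\sigma(\Omega)$ that satisfy the same condition. Let $|s|=1$, $t=|1-s|^2>0$ and $0\le r\le1$. We show that $f(s,r)<1$.

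Under (I), $f\le\kappa t/2+\sqrt{1-\kappa t}<1$.

Under (II), we use that the maximum of $(2-\omega_1)^2+(\omega_1-1)t$ on $[0,4]$ is $(1+|1-\omega_1|)^2$. By the Cauchy-Schwarz inequality,

$$f^2\le\sigma^2|1-a|^2+|b|^2<\kappa t+(1-\kappa t)=1 .$$

Under (III), we have $|1-a|\le|2-\omega_1|\sqrt t+\sqrt{\omega_1-1}\,t$. Therefore,

$$\begin{aligned}f&\le\sqrt{\omega_1-1}\,\xi t+|2-\omega_1|\,\sigma\sqrt t\,\sqrt{1-r^2}+r\sqrt{1-\kappa t}\\&\le\sqrt{\omega_1-1}\,\xi t+\sqrt{1-\big(\kappa-(2-\omega_1)^2\sigma^2\big)t}\\&\le1+\tfrac t2\Big(2\sqrt{\omega_1-1}\,\xi+(2-\omega_1)^2\sigma^2-\kappa\Big)<1 .\end{aligned}$$

The result follows from Theorem 4.2(a). □

**Remark 4.2.** Let $A$ be positive definite.

- Condition (II) says that $2\kappa\Omega-(1+|1-\omega_1|)^2N^{\mathsf T}(A+A^{\mathsf T})^{-1}N$ is positive definite. It holds for every splitting and every $\omega_1$ once $\Omega$ is large.
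- The constant in (II) is optimal for every pair $(\omega_1,\omega_2)$. Indeed, for the class $\mathcal C(\sigma,1,\sigma)$ we have $\delta^2=\sigma^2|1-a|^2+|b|^2$, so (4.5) fails if $(1+|1-\omega_1|)^2\sigma^2>\kappa$.
- Let $\Omega=\omega I$ and $\tau=\|M^{-1}N\|_2<1$. From $K=\frac12(I-C)A^{-1}N$ we get $\xi(\Omega)\le\tau/(1-\tau)$. Thus, if $\tau\le1/9$, the pair $(2,1/2)$ converges for *every* $\omega>0$. In contrast, [14, Corollary 4.1] needs a symmetric positive definite $M$ and $\tau^2\lambda_{\max}(M)<\lambda_{\min}(M)$, and it restricts $\omega$.

**Corollary 4.1.** *Let $\omega,\nu>0$, $\omega_1,\omega_2\ge0$ and $\Omega=\omega I$. Method 3.1 converges for all solvable positive semidefinite problems and all splittings with $\|N\|_2\le\nu$ if and only if*

$$\omega_1=2\qquad\text{and}\qquad\omega_2(1-\omega_2)\,\omega\ge2\nu. \tag{4.7}$$

*If (4.7) holds, the convergence is R-linear, and this remains true for every diagonal $\Omega\ge\omega I$. If (4.7) fails, there is a counterexample of order $2$ in which both $A$ and $M$ are positive definite.*

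*Proof.* Sufficiency follows from (4.4) and condition (I). Suppose that (4.7) fails. Let $s=\mathrm e^{\mathrm i\varphi}$ with small $\varphi>0$. Put $N=\nu$ if $\omega_1=2$, and $N=-\mathrm i\nu\operatorname{sgn}(2-\omega_1)$ otherwise. Define

$$A:=-\frac{(1-b(s))\,\omega+(1-a(s))N}{1+b(s)} .$$

Then $Q(s)$ is singular, and (3.6) gives

$$|1+b|^2\operatorname{Re}A=-\kappa\omega t-\operatorname{Re}\big[(1-a)N(1+\bar b)\big].$$

If $\omega_1=2$, then $1-a=-st$ and the right-hand side equals $t(2\nu-\kappa\omega+o(1))$. If $\omega_1\ne2$, it equals $2\nu|2-\omega_1|\varphi+O(\varphi^2)$ by (3.5). In both cases $\operatorname{Re}A>0$ for small $\varphi$, and hence also $\operatorname{Re}M>0$. Lemma 3.1 completes the proof. □

The choice of $\omega_1$ also determines the worst-case speed.

**Theorem 4.4.** *Let $\Omega=\omega I$.*

(a) *Let $x^{\mathsf T}Ax\ge\mu x^{\mathsf T}x$ for all $x$, where $\mu>0$. If $(\omega_1,\omega_2)=(2,1/2)$ and $\omega\ge\max\{8\|N\|_2,\|A\|_2\}$, then the convergence factor is at most $1-\mu/(3\omega)$.*

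(b) *Let $\omega_1,\omega_2\ge0$ and $\omega_1\ne2$. There is $\lambda>0$, depending only on $\omega_1$ and $\omega_2$, with the following property. For each $\mu\in(0,\lambda]$ there is a problem of order $2$ with $x^{\mathsf T}Ax=\mu x^{\mathsf T}x$, $\|A\|_2\le1$, $\|N\|_2=1$ and $M$ positive definite, whose convergence factor is at least $1-\mu^2/(\lambda|2-\omega_1|)$ for every $\omega>0$.*

*Proof.* (a) Since $\|\tilde A\|_2\le1$, for real $y$ we have

$$\|(I-\tilde A)y\|_2^2=\|(I+\tilde A)y\|_2^2-4y^{\mathsf T}\tilde Ay\le(1-\mu/\omega)\|(I+\tilde A)y\|_2^2 .$$

So the problem belongs to $\mathcal C(1/8,\eta,\infty)$ with $\eta^2=1-\mu/\omega$. Using $|1-s|^2+|1+s|^2=2+2|s|^2$, we find for all complex $s$

$$\delta(s)=\frac{|1-s|^2}8+\frac{\eta|s|\,|1+s|}2=\frac{1+(1+2\eta^2)|s|^2}4-\frac{\big(|1+s|-2\eta|s|\big)^2}8 .$$

Thus $\delta(s)<1$ when $|s|^2<3/(1+2\eta^2)$. By Theorem 4.2(c), the factor is at most $\sqrt{1-2\mu/(3\omega)}\le1-\mu/(3\omega)$.

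(b) Put

$$\chi=|2-\omega_1|,\qquad c=5+2\omega_2+\frac{4|1-\omega_1|}\chi,\qquad\lambda=\min\Big\{\frac12,\frac\chi{8(c+2)}\Big\},$$

and take $A=\mu+\mathrm i\lambda$ and $N=-\mathrm i\operatorname{sgn}(2-\omega_1)$. Let $w=(1+\omega_2)\omega$ and $s=1+\zeta$. By (3.5), the scalar equation of Remark 3.1 becomes

$$\zeta-\varepsilon=-\theta\zeta^2+\frac\varepsilon2\big((1+\omega_2)\zeta+\omega_2\zeta^2\big),\qquad\varepsilon=\frac{2A}{w-\mathrm i\chi},\quad\theta=\frac{\omega\omega_2+(1-\omega_1)N}{w-\mathrm i\chi}. \tag{4.8}$$

Here $|\theta|\le1+|1-\omega_1|/\chi$ and $|\varepsilon|^2\le8\lambda^2/(w^2+\chi^2)$. In particular, $c|\varepsilon|<1$ and $2|\varepsilon|<1$. For $|\zeta|\le2|\varepsilon|$, the right-hand side of (4.8) has modulus at most $c|\varepsilon|^2<|\varepsilon|$. By Rouché's theorem, (4.8) has a root with $|\zeta|<2|\varepsilon|$, and this root satisfies $|\zeta-\varepsilon|\le c|\varepsilon|^2$. Since $\operatorname{Re}\varepsilon=2(\mu w-\lambda\chi)/(w^2+\chi^2)$, it follows that

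$$|s|^2-1\le2\operatorname{Re}\varepsilon+(2c+4)|\varepsilon|^2\le\frac{4\mu w-2\lambda\chi}{w^2+\chi^2}\le\frac{2\mu^2}{\lambda\chi}.$$

The last step uses $(\mu w-\lambda\chi)^2\ge0$. By Lemma 3.1, the factor is at least $1/|s|\ge1-\mu^2/(\lambda\chi)$. □

**Remark 4.3.** Let $\|A\|_2,\|N\|_2\le1$ and let $\mu$ be small. In the sense of (3.4), the pair $(2,1/2)$ with $\omega=8$ needs $O(\mu^{-1})$ steps per digit of accuracy. Every fixed pair with $\omega_1\ne2$ needs at least of order $\mu^{-2}$ steps in the worst case, even with the best $\omega$. This includes the MS, TMS and NTMS methods.

### 4.2. The case of $H_+$-matrices

For an $H_+$-matrix, the vectors $v=\langle A\rangle^{-1}\mathbf 1$ and $u=\langle A\rangle^{-\mathsf T}\mathbf 1$ are positive and satisfy $\langle A\rangle v>0$ and $\langle A\rangle^{\mathsf T}u>0$. The next theorem needs only the weak inequalities, so it also admits singular matrices.

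**Theorem 4.5.** *Let $A$ have a non-negative diagonal, and let $u,v>0$ satisfy $\langle A\rangle v\ge0$ and $\langle A\rangle^{\mathsf T}u\ge0$. Let LCP$(q,A)$ be solvable, $A=M-N$ any splitting, and $0<\omega_2<1$. Method 3.1 converges R-linearly under each of the conditions*

(IV) $\omega_1=2$, $\ 2|N|v\le\kappa\Omega v$ *and* $2|N|^{\mathsf T}u\le\kappa\Omega u$,

(V) $|N|v\le\tau\langle A\rangle v$ *and* $|N|^{\mathsf T}u\le\nu\Omega u$ *for some* $\tau,\nu>0$ *with* $(1+|1-\omega_1|)^2\tau\nu<2\kappa$.

*In particular, if $A$ is an $H_+$-matrix and $0<\omega_2<1$, then for every splitting and every $\omega_1\ge0$ the method converges for all sufficiently large $\Omega$.*

*Proof.* Let $W=\operatorname{diag}(u_i/v_i)$. Multiplying $A,M,N,\Omega,q$ on the left by $W$ changes neither the iterates nor the solutions. We apply Theorem 4.3 to the new data.

For real $y$, put $\hat y_i=y_i/v_i$. From $2|\hat y_i\hat y_j|\le\hat y_i^2+\hat y_j^2$ we obtain

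$$y^{\mathsf T}(WA+A^{\mathsf T}W)y=2\sum_{i,j}u_ia_{ij}v_j\hat y_i\hat y_j\ge\sum_i\big[u_i(\langle A\rangle v)_i+v_i(\langle A\rangle^{\mathsf T}u)_i\big]\hat y_i^2\ge0. \tag{4.9}$$

Thus $WA$ is positive semidefinite.

Under (IV), Lemma 2.3 gives $|y^{\mathsf T}WNx|\le(\kappa/2)\|y\|_{W\Omega}\|x\|_{W\Omega}$. By (4.4), the new data satisfy (I).

Under (V), Lemma 2.3 and (4.9) give

$$|y^{\mathsf T}WNx|^2\le\tau\nu\;y^{\mathsf T}(WA+A^{\mathsf T}W)y\;\|x\|_{W\Omega}^2 .$$

Maximising over $x$ shows that $\sigma(W\Omega)^2\le\tau/2\cdot\nu$ for the new data, so (II) holds.

For an $H_+$-matrix we can take $\langle A\rangle v>0$. Then a suitable $\tau$ exists for every $N$, and $\nu$ can be made arbitrarily small by increasing $\Omega$. □

**Corollary 4.2.** *Let $A$ be an $H_+$-matrix, $\omega_1=2$ and $0<\omega_2<1$. For arbitrary real $\alpha\ne0$ and $\beta$, the RTMAOR method converges R-linearly if*

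$$\Omega\ge\frac{2\big(|1-\alpha|+\max\{|\alpha|,|\alpha-\beta|\}\big)}{\kappa|\alpha|}\,D .$$

*Proof.* By (3.3), $|\alpha|\,|N|\le|1-\alpha|D+\max\{|\alpha|,|\alpha-\beta|\}|B|$. Since $|B|v\le Dv$ and $|B|^{\mathsf T}u\le Du$, condition (IV) holds. □

**Remark 4.4.** With $(\omega_1,\omega_2)=(2,1/2)$ and $\Omega\ge16D$, the RTMSOR method converges for every $H_+$-matrix and every $\alpha\ge1/2$. In [14, Theorem 4.5], both $\omega_1$ and $\alpha$ must be less than $1/\rho(D^{-1}|B|)$, and $0\le\beta\le\alpha$. On the other hand, that theorem only needs $\Omega\ge D$. Thus (IV) and (V) complement the $H_+$ results of [14], while Theorem 4.1 contains both.

## 5. Examples

The first example lies outside the scope of (1.2) and (1.3). The second shows that $\omega_1=2$ is needed even for the Gauss-Seidel splitting.

**Example 5.1.** The optimality conditions of a linear program with constraint matrix $G\neq0$ form an LCP with

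$$A=\begin{pmatrix}0&-G^{\mathsf T}\\G&0\end{pmatrix}=\begin{pmatrix}0&0\\G&0\end{pmatrix}-\begin{pmatrix}0&G^{\mathsf T}\\0&0\end{pmatrix}=:M-N .$$

The matrix $A$ is positive semidefinite, but it is neither positive definite nor an $H_+$-matrix. Let $(\omega_1,\omega_2)=(2,1/2)$ and $\Omega=8\|G\|_2I$. Then (3.2) requires only products with $G$ and $G^{\mathsf T}$. By Corollary 4.1, the method converges R-linearly whenever the program has an optimal solution.

**Example 5.2.** Consider the positive definite matrices of order $3$ whose off-diagonal entries have modulus at most $2$. For these, $\|U\|_2\le2\sqrt3$. By Corollary 4.1, the RTMGS method with $(\omega_1,\omega_2)=(2,1/2)$ converges for all of them if $\Omega\ge28I$. We show that for $\omega_1\ne2$, any $\omega_2\ge0$ and *any* positive diagonal $\Omega$, it fails for one of them.

Let $\chi=|2-\omega_1|$ and $\varsigma=\operatorname{sgn}(2-\omega_1)$, and put

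$$A_\varepsilon=\mathbf 1\mathbf 1^{\mathsf T}+\varepsilon\varsigma J,\qquad J=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},\qquad Y=\begin{pmatrix}1&0\\-1&1\\0&-1\end{pmatrix},\qquad0\le\varepsilon\le1 .$$

Let $N_\varepsilon$ and $Q_\varepsilon$ correspond to the Gauss-Seidel splitting of the positive semidefinite matrix $A_\varepsilon$. Set $G=Y^{\mathsf T}\big((1+\omega_2)\Omega+(2-\omega_1)N_0\big)Y$. Direct calculation gives

$$Y^{\mathsf T}\mathbf 1=0,\qquad g_{12}-g_{21}=-(2-\omega_1),\qquad Y^{\mathsf T}JY=\begin{pmatrix}0&3\\-3&0\end{pmatrix}.$$

With the nonsingular matrix $V=(\mathbf 1\ \ Y)$ and (3.5), we obtain, locally uniformly in $\zeta$ as $\varepsilon\to0$,

$$\varepsilon^{-2}\det\big(V^{\mathsf T}Q_\varepsilon(1-\varepsilon\zeta)V\big)\to18\det\big(\zeta G+2\varsigma Y^{\mathsf T}JY\big)=18\big(\zeta^2\det G-6\chi\zeta+36\big).$$

The reversed polynomial $36\zeta^2-6\chi\zeta+\det G$ has roots with sum $\chi/6>0$. Hence the limit has a root with positive real part. By Hurwitz's theorem, $\det Q_\varepsilon$ has a zero in the open unit disc for small $\varepsilon>0$.

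Fix such an $\varepsilon$, and consider $A(\tau)=(1-\tau)\Omega+\tau A_\varepsilon$ for $0\le\tau\le1$. Its Gauss-Seidel splitting has $N=\tau N_\varepsilon$ and $Q=2(1-\tau)\Omega+\tau Q_\varepsilon$, and $\Omega+M$ is triangular with a positive diagonal. Let $\tau_0>0$ be the least $\tau$ for which $\det Q$ has a zero in the closed unit disc. Zeros in the open disc persist when $\tau$ decreases slightly. Therefore $\tau_0<1$ and the zero lies on the unit circle. The matrix $A(\tau_0)$ is positive definite and its off-diagonal entries have modulus at most $2$. By Lemma 3.1, the RTMGS method fails for it.

## 6. Concluding Remarks

We obtained a necessary and sufficient condition for the RTMS method to converge on the classes $\mathcal C(\xi,\eta,\sigma)$ of solvable positive semidefinite problems, and the exact worst-case factor when $\eta<1$. The two parameters play different roles. A value $0<\omega_2<1$ damps the iteration by a term of order $|1-s|^2$. The value $\omega_1=2$ is the only one for which the splitting error $(1-a(s))N$ has the same order. For $\Omega=\omega I$, this leads to the sharp threshold $\omega_2(1-\omega_2)\omega\ge2\|N\|_2$.

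The necessity statements concern classes of problems, and an individual problem may converge under weaker conditions. We do not claim that (IV) and (V) are sharp among $H_+$-matrices. The explicit conditions (I)–(V) also exclude the value $\omega_2=0$ used in the experiments of [14], and the best parameters for a given matrix remain to be found.

## References

[1] Z.-Z. Bai, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl. **17**, 917-933 (2010).

[2] M. Bashirizadeh and M. Hajarian, *Two-step two-sweep modulus-based matrix splitting iteration method for linear complementarity problems*, Numer. Math. Theory Methods Appl. **15**, 592-619 (2022).

[3] A. Berman and R.J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, Academic Press (1979).

[4] P.L. Combettes and L.E. Glaudin, *Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods*, SIAM J. Optim. **27**, 2356-2380 (2017).

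[5] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press (1992).

[6] J.-L. Dong and M.-Q. Jiang, *A modified modulus method for symmetric positive-definite linear complementarity problems*, Numer. Linear Algebra Appl. **16**, 129-143 (2009).

[7] P. Giselsson, *Tight global linear convergence rate bounds for Douglas-Rachford splitting*, arXiv:1506.01556 (2015).

[8] B. Kumar, A.K.S. Sengar and Deepmala, *Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review*, arXiv:2611.23948 (2026).

[9] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. **26**, 57-95 (2016).

[10] D.-K. Li, L. Wang and Y.-Y. Liu, *A relaxation accelerated two-sweep modulus-based matrix splitting iteration method for solving linear complementarity problems*, arXiv:2012.00214 (2020).

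[11] Z.-Q. Luo and P. Tseng, *Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem*, SIAM J. Optim. **2**, 43-54 (1992).

[12] Y. Malitsky and M.K. Tam, *A forward-backward splitting method for monotone inclusions without cocoercivity*, SIAM J. Optim. **30**, 1451-1472 (2020).

[13] M. Morin, S. Banert and P. Giselsson, *Nonlinear forward-backward splitting with momentum correction*, arXiv:2112.00481 (2021).

[14] X. Peng, M. Wang and W. Li, *A relaxation two-sweep modulus-based matrix splitting iteration method for linear complementarity problems*, East Asian J. Appl. Math. **9**, 102-121 (2019).

[15] H. Ren, X. Wang, X.-B. Tang and T. Wang, *The general two-sweep modulus-based matrix splitting iteration method for solving linear complementarity problems*, Comput. Math. Appl. **77**, 1071-1081 (2019).

[16] J. Rieger and M.K. Tam, *Backward-forward-reflected-backward splitting for three operator monotone inclusions*, Appl. Math. Comput. **381**, 125248 (2020).

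[17] S.M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud. **14**, 206-214 (1981).

[18] Y. Shehu, *The sharp step-size constant for one-call reflection splittings on monotone inclusions*, arXiv:2609.18373 (2026).

[19] W.M.G. van Bokhoven, *Piecewise-linear Modelling and Analysis*, Proefschrift (1981).

[20] B.-L. Wen, H. Zheng, W. Li and X.-F. Peng, *The relaxation modulus-based matrix splitting iteration method for solving linear complementarity problems of positive definite matrices*, Appl. Math. Comput. **321**, 349-357 (2018).

[21] S.-L. Wu and C.-X. Li, *Two-sweep modulus-based matrix splitting iteration methods for linear complementarity problems*, J. Comput. Appl. Math. **302**, 327-339 (2016).

[22] G. Zames, *On the input-output stability of time-varying nonlinear feedback systems, Parts I and II*, IEEE Trans. Automat. Control **11**, 228-238 and 465-476 (1966).

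[23] L.-L. Zhang and Z.-R. Ren, *Improved convergence theorems of modulus-based matrix splitting iteration methods for linear complementarity problems*, Appl. Math. Lett. **26**, 638-642 (2013).

[24] H. Zheng, W. Li and S.-W. Vong, *A relaxation modulus-based matrix splitting iteration method for solving linear complementarity problems*, Numer. Algorithms **74**, 137-152 (2017).
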